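# How Far Can Mixed Synthesis Go? A Square-Root Law for Signed Mixtures of Gate-by-Gate Compilations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed synthesis halves the T count needed to evaluate a fault-tolerant quantum neural network (QNN) to accuracy $\Delta$. Quasiprobability synthesis removes the dependence on $\Delta$, but draws from exponentially many circuits. We determine what $K$ compiled circuits can achieve. In our model, each of the $N$ rotations is replaced by a unitary Clifford+T circuit with its own ancillas, and the rest of the network is a black box. For fixed $N$ and $K$ and $\Delta\to0$, a signed combination of $K$ circuits needs only $O(\log(1/\Delta)/\sqrt K)$ T gates per rotation, with vanishing sampling overhead. If $K\le N^{2-\delta}$ and $N$ is large, this is optimal for almost all angles, up to a factor depending only on $\delta>0$. The lower bound allows adaptive and randomized choices of circuits, unlimited shots, and arbitrary post-processing. For all $3\le K\le2^{N/2-6}$, the optimal saving is $\sqrt K+K/N$ up to a factor $O(\log^2K)$. We also show that, for any fixed $\alpha>0$, $\operatorname{polylog}(1/\Delta)$ circuits suffice for a T count of $O(\log^\alpha(1/\Delta)+\log N)$ per rotation. For stochastic gradient descent on a fixed QNN, the $\sqrt K$ saving leaves the certified number of updates asymptotically unchanged.

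## 1 Introduction

A fault-tolerant QNN pays for precision at every rotation. Anonymous (2027), in the FT-QNN framework, derives this price from the convergence target $\Delta$. Deterministic synthesis costs $\Theta(\log(1/\Delta))$ T gates per generic rotation, and averaging over several compilations halves the leading coefficient. The mixed lower bound in that paper concerns one prescribed schedule. It leaves open what other combinations of compiled circuits can do.

Training uses only expectation values, so the weights in a combination may be negative. Known signed decompositions eliminate the synthesis bias, but they are sampled independently at each gate and therefore range over exponentially many circuits. If only $K$ of these are drawn and reused across shots, their Monte Carlo error decays as $K^{-1/2}$. This reduces the logarithmic precision cost only by an additive term of order $\log K$. Carefully chosen circuits might do much better. **RQ1**: How far can $K$ compilations reduce the T count per rotation?

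A count of bits suggests a factor of $K$, since $K$ circuits can hold $K$ times as many digits of each angle. Richardson extrapolation suggests the same factor. However, extrapolation needs circuits at prescribed points of a curve, and short Clifford+T circuits form a discrete set. **RQ2**: What is the largest saving that any use of $K$ compilations can achieve?

Our construction uses two resources that FT-QNN does not. **RQ3**: Are negative weights and ancillas needed to pass the factor of two? Negative weights also increase variance, which can lengthen optimization. **RQ4**: Does the saving carry over to training?

Our contributions concern gate-by-gate compilation, as defined in Section 3.

1. **From digits to circuits.** We construct $K$ compilations whose signed average divides the leading T cost by $\Omega(\sqrt K+K/N)$, for all angles.
2. **From arithmetic to optimality.** For almost all angles and black-box networks, we prove a lower bound that matches this for $K\le N^{2-\delta}$ and large $N$. It matches up to $O(\log^2K)$ for $K\le2^{N/2-6}$. We make no assumption against cancellation of errors between gates.
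3. **The role of each resource.** Negative weights are necessary for an unbounded saving. Ancillas are not: seven ancilla-free compilations at tolerance $\epsilon$ already have bias $O(\epsilon^{13/6})$.
4. **From queries to training.** The saving holds along SGD on a fixed QNN. On a family with one trainable angle, the same law governs the number of compilations in an entire training run.

## 2 Related Work

**A. Deterministic and mixed synthesis:** Typical rotations cost about $3\log_2(1/\epsilon)$ T gates without ancillas (Ross & Selinger, 2016). Mixing squares the error (Campbell, 2017; Hastings, 2017). Fallback circuits and small catalysts improve the coefficient further (Kliuchnikov et al., 2023; Motlagh & Azad, 2026). Each of these gives a fixed factor. Zhang et al. (2026) obtain constant overhead per gate at inverse-polynomial error, using measurements and resource states shared between gates. Such protocols lie outside our model.

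**B. Signed combinations:** Quasiprobability sampling and Richardson extrapolation are standard in error mitigation (Temme et al., 2017). Suzuki et al. (2022), Koczor et al. (2024), Koczor (2024), and Bothe et al. (2026) apply quasiprobabilities to synthesis or discretization error. These are the closest works to ours. The angle interpolation of Koczor et al. is exact, has $3^N$ circuit variants, and needs $O(\log N)$ bits per angle for constant overhead. They identify circuit reconfiguration as a likely bottleneck and experiment with a limited number of variants. We know of no earlier tight relation between that number and the T count.

**C. Interpolation and arithmetic:** Treating digits as polynomial coefficients and evaluating at small integers is the idea of Toom–Cook multiplication (Toom, 1963). The multivariate version uses Kronecker substitution. Our single-rotation circuit is the four-squares construction of Kliuchnikov et al. (2013). The lower bound uses the pigeonhole argument of Siegel's lemma, in the spirit of Bombieri & Pila (1989). It also multiplies hyperplanes through groups of points, as in Castelnuovo's genus bound.

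**Positioning:** The works in **A** and **B** describe two ends of a trade-off: a constant saving, or exactness with an exponential library of circuits. We use the tools in **C** to determine the trade-off between them.

## 3 Digit Interpolation: Model and Method

**Networks:** A *network* is a quantum circuit with a fixed input, arbitrary fixed operations, $N$ single-qubit slots, and one output in $\{\pm1\}$. Its mean output $f(\mathcal E_1,\dots,\mathcal E_N)$ is multilinear in the channels placed in the slots. We write $f(\theta)$ when slot $j$ holds $R_Z(\theta_j)=e^{-i\theta_jZ/2}$. Rotations about $X$ and $Y$ are Clifford conjugates of this gate, so the model includes every base and parameter-shift query of FT-QNN.

**Compilations:** A *gadget* is the channel of a unitary Clifford+T circuit acting on the slot qubit and on fresh ancillas in $|0\rangle$, which are then discarded. A *compilation* places one gadget in each slot. It has *cost* $t$ if every gadget has at most $t$ T gates.

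**Rules and estimators:** A *$K$-rule* for $\theta$ consists of at most $K$ compilations $C_k$ with real weights $w_k$. Its *error* is the supremum over all networks of
$$\Big|f(\theta)-\sum_kw_kf(C_k)\Big|.$$
To execute a shot, choose $k$ with probability $|w_k|/\|w\|_1$ and multiply the outcome by $\|w\|_1\operatorname{sgn}w_k$. The sampling overhead is therefore $\|w\|_1^2$.

A *$K$-estimator* is more general. It knows $\theta$ but not the network. It chooses at most $K$ compilations, possibly adaptively and at random, learns their exact means, and returns a number. It has *accuracy* $\Delta$ if, for every network, this number is within $\Delta$ of $f(\theta)$ with probability at least $2/3$. This covers $K$ draws of the fixed-query policy of FT-QNN with any number of shots.

Let $t^\star(\theta,K,\Delta)$ be the least cost at which a $K$-estimator has accuracy $\Delta$. Throughout, $\Delta\le1/4$ and
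$$p=\log_2(1/\Delta),\qquad \Gamma=\sqrt K+K/N.$$

**Digit interpolation:** For $u\in\mathbb C$, define
$$\mathcal D_u\begin{pmatrix}\rho_{00}&\rho_{01}\\ \rho_{10}&\rho_{11}\end{pmatrix}=\begin{pmatrix}\rho_{00}&\bar u\rho_{01}\\ u\rho_{10}&\rho_{11}\end{pmatrix}.$$
This is a channel when $|u|\le1$, and it is the ideal rotation when $u=e^{i\theta}$.

For each slot, we store $d$ digits in a large base $b$ as coefficients of a polynomial $u_j(z)$, so that $u_j(1/b)\approx e^{i\theta_j}$. At a small integer $k$, the value $u_j(k)$ has only a constant number of digits and can be synthesized exactly and cheaply. Compilation $k$ places $\mathcal D_{u_j(k)}$ in slot $j$. We then interpolate the network output to $z=1/b$. All slots share the variable $z$, which avoids a product over gates.

The square root arises because the polynomials have degree about $d$, and about $d$ orders of the network response must be kept. Interpolation then needs about $d^2$ points.

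## 4 Theoretical Analysis

**A. Cost of $K$ compilations** *(answers RQ1)*

The first lemma is due, in substance, to Kliuchnikov et al. (2013).

***Lemma* 1** (Exact gadgets). *If $u\in2^{-s}\mathbb Z[i]$ and $|u|\le1$, then $\mathcal D_u$ is a gadget with three ancillas and $O(s+1)$ gates (Proof: Appendix A.1).*

The target lies on the unit circle, while every value that we execute must lie in the unit disc. The next lemma reconciles the two. For integers $d,m,r\ge1$ and $b\ge2$, put
$$M=dm,\qquad \mathcal G=\{-M,\dots,M\}^r,\qquad z^\star=(b^{-1},b^{-d},\dots,b^{-d^{r-1}}),$$
and let $s=\lceil\log_2(24Nb^2M^{rd+2})\rceil$.

***Lemma* 2** (Digit polynomials). *For every $\zeta$ with $|\zeta|=1$, there is a polynomial $u:\mathbb R^r\to\mathbb C$, of degree at most $d+1$ in each variable, such that $|u(z^\star)-\zeta|\le b^{-d^r}/(2N)$ and, for all $k\in\mathcal G$,*
$$u(k)\in2^{-s}\mathbb Z[i],\qquad |u(k)|\le1,\qquad |u(k)-\zeta|\le\frac1{Nb}$$
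*(Proof: Appendix A.2).*

***Proposition* 1** (Error law). *Let $b\ge8Mr$. Every $\theta$ has a $(2M+1)^r$-rule of cost $O(\log b+rd\log M+\log N)$ and error at most*
$$\underbrace{b^{-d^r}}_{\text{omitted digits}}+\underbrace{b^{-m}\,\mathbf 1[m<N]}_{\text{omitted orders}}.$$
*The weights do not depend on $\theta$, sum to one, and satisfy $\|w\|_1\le1+8Mr/b$ (Proof: Appendix A.3).*

***Theorem* 1** (Achievable cost). *For every $\theta$ and $\gamma\in(0,1]$, there are rules with error at most $\Delta$, with $\|w\|_1\le1+\gamma$, and with the following parameters.*

*(a) For any $K\ge3$: at most $K$ compilations, of cost $O\big(p/\Gamma+\Gamma\log K+\log(N/\gamma)\big)$.*

*(b) For any fixed integer $r\ge1$: $O_r(p^r)$ compilations, of cost $O_r\big(p^{1/(r+1)}\log p+\log(N/\gamma)\big)$.*

*(Proof: Appendix A.4.)*

In (b), the number of circuits is polynomial in $\log(1/\Delta)$ and independent of $N$.

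**Answer to RQ1:** *$K$ compilations divide the leading T cost by $\Omega(\sqrt K+K/N)$.*

**B. A lower bound for every estimator** *(answers RQ2)*

Given any $K$ compilations, we construct a network whose mean output vanishes on all of them but is not too small at $\theta$. The argument uses one number per gadget,
$$x(\mathcal E)=\operatorname{tr}\big[X\,\mathcal E(|+\rangle\langle+|)\big].$$
For the ideal rotation, this number is $\cos\theta$. Let $y\mapsto y^\bullet$ be the automorphism of $\mathbb Q(\sqrt2)$ that negates $\sqrt2$. The following fact is standard in exact synthesis.

***Lemma* 3** (Arithmetic of gadgets). *If $\mathcal E$ has at most $t$ T gates, then $x=x(\mathcal E)$ satisfies $2^{t/2}x\in\mathbb Z[\sqrt2]$ and $|x|,|x^\bullet|\le1$ (Proof: Appendix B.1).*

Fix integers $n,\ell,t\ge1$ with $Q=(n+1)^\ell\ge6$, and put $h=\lfloor Q/6\rfloor$ and $B=2^{\ell t}Q$. A *block* consists of $\ell$ disjoint groups of $n$ slots. Its *feature vector* is
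$$v(x)=\bigotimes_{i=1}^{\ell}(1,x_{i,1},\dots,x_{i,n})\in[-1,1]^Q.$$
Let $v_0$ be the feature vector of the ideal rotations in the block.

***Lemma* 4** (Separation or integer relation). *Let $(v_k)_{k\in A}$ be the feature vectors, on one block, of finitely many compilations of cost $t$. At least one of the following holds.*

*(a) Some $g\in\mathbb R^Q$ with $\|g\|_1=1$ is orthogonal to $h$ of the $v_k$ and has $|\langle g,v_0\rangle|\ge B^{-6}$.*

*(b) Some nonzero $c\in\mathbb Z^Q$ with $\|c\|_\infty\le B$ is orthogonal to all the $v_k$, $k\in A$.*

*(Proof: Appendix B.2.)*

***Lemma* 5** (Generic angles). *For uniformly random angles in a block, with probability at least $1-B^{1-Q}$, every nonzero $c\in\mathbb Z^Q$ with $\|c\|_\infty\le B$ has $|\langle c,v_0\rangle|\ge B^{-12Q}$ (Proof: Appendix B.3).*

Alternative (a) eliminates about $Q$ compilations at a loss of $B^{O(1)}$. Alternative (b) eliminates all of them at a loss of $B^{O(Q)}$. Applied on successive blocks, they lose $B^{O(K/Q+Q)}$ in total, and $Q\approx\sqrt K$ balances the two terms.

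***Theorem* 2** (Lower bound). *Suppose $Q=(n+1)^\ell\ge\max\{6,\sqrt K\}$ and $N\ge\ell n\lceil12K/Q\rceil$. For each integer $t\ge1$, the following holds for all $\theta$ outside a set of uniform probability at most $2^{-t}/100$. Every $K$-estimator of cost $t$ and accuracy $\Delta$ satisfies*
$$\log_2(1/\Delta)\le100\,Q\,(\ell t+\log_2Q)$$
*(Proof: Appendix B.4).*

For example, if $N\ge18K$, we may take $\ell=1$ and $Q=\max\{6,\lceil\sqrt K\rceil\}$. This gives $p\le600\sqrt K\,(t+\log_2(6\sqrt K))$.

***Corollary* 1** (Square-root law). *Fix $N$ and $K\ge3$. For almost every $\theta$, the following hold as $\Delta\to0$, with absolute constants $C,c>0$.*

*(a) $\limsup t^\star/p\le C/\Gamma$.*

*(b) For each $\delta>0$ there are $c_\delta>0$ and $N_\delta$ such that $\liminf t^\star/p\ge c_\delta/\sqrt K$ whenever $N\ge N_\delta$ and $K\le N^{2-\delta}$.*

*(c) If $K\le2^{N/2-6}$, then $\liminf t^\star/p\ge c/(\Gamma\log^2K)$.*

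*(Proof: Appendix B.5.)*

**Answer to RQ2:** *for generic angles, the optimal saving is $\Theta_\delta(\sqrt K)$ up to $K=N^{2-\delta}$. Beyond $N^2$ it becomes $K/N$, up to logarithms, throughout the range of (c).*

**C. Negative weights and ancillas** *(answers RQ3)*

Logarithmic lower bounds for approximating a rotation by a channel are known (Beverland et al., 2020). We record a version for our model, for comparison.

***Proposition* 2** (Positive weights). *For almost every $\theta$, a rule with error $\Delta$ whose weights form a probability distribution has cost at least $(1/2-o(1))p$, regardless of $K$ (Proof: Appendix C.1).*

Now restrict the gadgets to a set of single-qubit unitaries that is $\epsilon$-dense in operator norm, up to phase. Call $(K,\omega)$ *attainable* if, for every fixed $N$ and uniformly over such sets and over single-qubit target unitaries, there are $K$-rules with error $O(\epsilon^\omega)$ and $\|w\|_1\to1$ as $\epsilon\to0$.

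***Proposition* 3** (Ancilla-free rules). *The pair $(1,1)$ is attainable. If $(K,\omega)$ is attainable and $m\ge1$ is an integer with $m+1>\omega$, then so is*
$$\Big(mK+1,\ 1+\frac{m\omega}{m+1}\Big).$$
*In particular, $(5,2)$, $(7,13/6)$, and $(\lfloor e\,j!\rfloor,1+j/2)$ for all $j\ge1$ are attainable (Proof: Appendix C.2).*

Ancilla-free Clifford+T circuits with $O(\log(1/\epsilon))$ T gates are $\epsilon$-dense (Parzanchevski & Sarnak, 2018). They therefore give an asymptotic saving of $\Omega(\log K/\log\log K)$.

**Answer to RQ3:** *an unbounded saving requires negative weights, but does not require ancillas.*

**D. Stationarity and path length** *(answers RQ4)*

We use the following consequence of Theorem 2 of Anonymous (2027), which builds on Ajalloeian & Stich (2020). Fix a lower-bounded loss $L$ with Lipschitz gradient and a number $\sigma>0$. There is $c_0>0$ with the following property. If all gradient estimates have conditional bias at most $c_0\Delta$ and conditional variance at most $(1+\lambda)\sigma^2$, then suitably tuned SGD returns an iterate with $\mathbb E\|\nabla L\|^2\le\Delta^2$ within $(1+\lambda)T_0(\Delta)+1$ updates. Here $T_0(\Delta)=\Theta(\Delta^{-4})$ is the horizon certified for deterministic synthesis.

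***Corollary* 2** (Training cost). *Fix $K\ge3$ and a QNN with mean-squared loss, together with its data, batch size, and shot count. Let $\sigma^2>0$ bound the variance of its ideal parameter-shift estimator. As $\Delta\to0$, SGD with one $K$-rule per query reaches $\mathbb E\|\nabla L\|^2\le\Delta^2$ within $(1+o(1))T_0(\Delta)$ updates, at cost $O(p/\Gamma)$ with an absolute implied constant (Proof: Appendix C.3).*

***Corollary* 3** (A tight training problem). *There is a family of QNNs with $N$ encoding rotations, one trainable rotation, and one training example, with the following property. Consider black-box learners that use at most $K$ compilations in the whole run and return a point with $|L'|\le\Delta$ with probability at least $2/3$. For almost all encoding angles, their least cost obeys the three bounds of Corollary 1, under the same conditions (Proof: Appendix C.4).*

**Answer to RQ4:** *the saving survives SGD without an asymptotic path-length penalty, and there are training problems on which it is optimal.*

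## 5 Limitations and Conclusion

**Limitations:** The square-root law is asymptotic in $\Delta$. We have not optimized constants or run experiments, and we claim no advantage at the tolerances of current QNN experiments. The lower bound concerns the largest T count of a gadget. It does not cover feed-forward, catalysts, or compilers that exploit a known network. We do not determine whether the many queries of a gradient can share compilations. Without ancillas, a gap remains between savings of $\log K/\log\log K$ and $\sqrt K$.

**Conclusion:** The factor of two from mixed synthesis can be replaced by any constant once weights may be negative. For gate-by-gate compilation of large black-box networks at generic angles, dividing the leading T cost by $d$ takes $\Theta(d^2)$ compiled circuits.

## References

Ahmad Ajalloeian and Sebastian Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

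Anonymous. How much fault tolerance does a QNN need? Rethinking precision through convergence analysis. Under review at ICLR, 2027.

Michael Beverland, Earl Campbell, Mark Howard, and Vadym Kliuchnikov. Lower bounds on the non-Clifford resources for quantum computations. *Quantum Science and Technology*, 5:035009, 2020.

Enrico Bombieri and Jonathan Pila. The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 59:337–357, 1989.

Marius Bothe, Christoph Sünderhauf, Michael Witham, Earl Campbell, and Nick Blunt. More efficient Clifford+T synthesis for small-angle rotations and application to Trotterization. arXiv:2605.31544, 2026.

Earl Campbell. Shorter gate sequences for quantum computing by mixing unitaries. *Physical Review A*, 95:042306, 2017.

Brett Giles and Peter Selinger. Exact synthesis of multiqubit Clifford+T circuits. *Physical Review A*, 87:032332, 2013.

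Matthew Hastings. Turning gate synthesis errors into incoherent errors. *Quantum Information and Computation*, 17:488–494, 2017.

Vadym Kliuchnikov, Dmitri Maslov, and Michele Mosca. Asymptotically optimal approximation of single qubit unitaries by Clifford and T circuits using a constant number of ancillary qubits. *Physical Review Letters*, 110:190502, 2013.

Vadym Kliuchnikov, Kristin Lauter, Romy Minko, Adam Paetznick, and Christophe Petit. Shorter quantum circuits via single-qubit gate approximation. *Quantum*, 7:1208, 2023.

Bálint Koczor. Sparse probabilistic synthesis of quantum operations. arXiv:2402.15550, 2024.

Bálint Koczor, John Morton, and Simon Benjamin. Probabilistic interpolation of quantum rotation angles. *Physical Review Letters*, 132:130602, 2024.

Danial Motlagh and Utkarsh Azad. Cheaper Clifford+T rotation synthesis with improved catalysts. arXiv:2612.13839, 2026.

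Ori Parzanchevski and Peter Sarnak. Super-golden-gates for PU(2). *Advances in Mathematics*, 327:869–901, 2018.

Neil Ross and Peter Selinger. Optimal ancilla-free Clifford+T approximation of z-rotations. *Quantum Information and Computation*, 16:901–953, 2016.

Yasunari Suzuki, Suguru Endo, Keisuke Fujii, and Yuuki Tokunaga. Quantum error mitigation as a universal error reduction technique: Applications from the NISQ to the fault-tolerant quantum computing eras. *PRX Quantum*, 3:010345, 2022.

Kristan Temme, Sergey Bravyi, and Jay Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119:180509, 2017.

Andrei Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, 1963.

Chenyi Zhang, Xinyu Tan, Robin Kothari, David Gosset, and Craig Gidney. Quantum circuit compilation with constant overhead. arXiv:2609.39092, 2026.

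# Appendix

## A Proofs for the Construction

**Question (RQ1).** How can low-precision circuits reproduce a high-precision output?

**Answer.** They are exact values of one polynomial family of channels that passes very close to the target.

### A.1 Proof of Lemma 1

By the four-squares theorem, the nonnegative integer $4^s(1-|u|^2)$ is a sum of two norms of Gaussian integers. Hence there is a unit vector $\psi=(u,u',u'',0)\in2^{-s}\mathbb Z[i]^4$. Write $\psi=a/(1+i)^\nu$ with $a\in\mathbb Z[i]^4$ and $\nu=2s$.

If $\nu\ge1$, then $\sum_j|a_j|^2=2^\nu$ is even, so an even number of entries have odd norm. Multiply these by $i$ where necessary, so that each is $1$ modulo $2$. Pair them and apply the unitary
$$\frac1{1+i}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$
to each pair. All four entries are now divisible by $1+i$, so $\nu$ can be lowered by one. At $\nu=0$, the vector is a power of $i$ times a basis vector.

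Thus $\psi=V|00\rangle$, where $V$ is a product of $O(s+1)$ unitaries from a fixed finite set with entries in $\mathbb Z[1/\sqrt2,i]$. Every multiqubit unitary over this ring has an exact Clifford+T circuit with one clean ancilla (Giles & Selinger, 2013). Apply this to the controlled version of each factor. We obtain $V$, controlled by the slot qubit, with $O(s+1)$ gates. Discarding the ancillas preserves the diagonal of $\rho$ and multiplies $\rho_{10}$ by $\langle00|\psi\rangle=u$. □

### A.2 Proof of Lemma 2

Put $\eta=1/(6M^2Nb)$ and $\kappa=b^{-1}(1-b^{-1})\in[1/(2b),1/b]$. The choice of $s$ gives
$$4bM^{rd}\,2^{-s}\le\eta,\qquad 2^{-s}\le\eta\kappa.\tag{1}$$

*Step 1: digits.* Choose $u_0\in2^{-s}\mathbb Z[i]$ within $2^{-s}$ of $(1-\eta\kappa)\zeta$, and set $y=2^s(\zeta-u_0)/\kappa$. Then
$$|2^{-s}y-\eta\zeta|\le2b\,2^{-s}.\tag{2}$$
Expand the real and imaginary parts of $y$ in base $b$. This gives Gaussian integers $c_j$ with $|c_0-y|\le\sqrt2$, with $|c_j|\le\sqrt2\,b$ for $j\ge1$, and with
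$$\Big|y-\sum_{0\le j<d^r}c_jb^{-j}\Big|\le\sqrt2\,b^{1-d^r}.$$
For $\alpha\in\{0,\dots,d-1\}^r$, let $j(\alpha)=\sum_i\alpha_id^{i-1}$, so that $(z^\star)^\alpha=b^{-j(\alpha)}$. Define
$$q(z)=\sum_\alpha c_{j(\alpha)}z^\alpha,\qquad u(z)=u_0+2^{-s}z_1(1-z_1)\,q(z).$$
The degree bound and the inclusion $u(k)\in2^{-s}\mathbb Z[i]$ follow from this formula.

*Step 2: the target point.* We have $u(z^\star)-\zeta=2^{-s}\kappa\,(q(z^\star)-y)$. Its modulus is at most $\sqrt2\,2^{-s}b^{-d^r}\le b^{-d^r}/(2N)$.

*Step 3: the grid.* For $k\in\mathcal G$, the inequality $d\le M$ gives
$$|q(k)-y|\le\sqrt2\,b\,d^rM^{r(d-1)}\le2bM^{rd}.$$
By (1) and (2), $|2^{-s}q(k)-\eta\zeta|\le\eta$.

Since $k_1$ is an integer, $a=k_1(k_1-1)$ lies in $[0,2M^2]$. Put $\varrho=\eta(\kappa+a)\le1/(2Nb)$. From $u(k)=u_0-a\,2^{-s}q(k)$ and (1),
$$|u(k)-(1-\varrho)\zeta|\le\eta\kappa+a\eta=\varrho.$$
Therefore $|u(k)|\le1$ and $|u(k)-\zeta|\le2\varrho\le1/(Nb)$. □

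### A.3 Proof of Proposition 1

Let $u_j$ be the polynomial of Lemma 2 for $\zeta_j=e^{i\theta_j}$. For $k\in\mathcal G$, let $C_k$ place $\mathcal D_{u_j(k)}$ in slot $j$. Lemma 1 gives the cost.

*Step 1: weights.* Let $\lambda_{-M},\dots,\lambda_M$ be the Lagrange polynomials for the nodes $-M,\dots,M$, and set $w_k=\prod_{i=1}^r\lambda_{k_i}(z_i^\star)$. Then
$$\sum_{k\in\mathcal G}w_kP(k)=P(z^\star)\tag{3}$$
for every polynomial $P$ of degree at most $2M$ in each variable. In particular, the weights sum to one.

For $0<z\le1/2$, we have $\lambda_0(z)=\prod_{l=1}^M(1-z^2/l^2)\in[0,1]$. For $j\ne0$,
$$|\lambda_j(z)|=\frac{z\prod_{l=1}^M(l^2-z^2)}{|z-j|\,(M+j)!\,(M-j)!}\le2z,$$
because $(M+j)!\,(M-j)!\ge(M!)^2$. Hence
$$\|w\|_1\le(1+4M/b)^r\le1+8Mr/b\le2.$$

*Step 2: expansion of the network.* For $S\subseteq\{1,\dots,N\}$, let $g_S(z)$ be the multilinear form $f$ with $\mathcal D_{u_j(z)}-\mathcal D_{\zeta_j}$ in the slots $j\in S$ and $\mathcal D_{\zeta_j}$ in the others. Then $f(C_k)=\sum_Sg_S(k)$ and $g_\emptyset=f(\theta)$.

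The map $u\mapsto\mathcal D_u$ is real-affine, so $g_S$ is a polynomial of degree at most $(d+1)|S|$ in each variable. Moreover,
$$\mathcal D_u-\mathcal D_\zeta=\tfrac12|u-\zeta|\,(\mathcal D_\xi-\mathcal D_{-\xi})$$
for some $\xi$ of modulus one. Since $|f|\le1$ on channels,
$$|g_S(z)|\le\prod_{j\in S}|u_j(z)-\zeta_j|.$$

*Step 3: error.* As $(d+1)m\le2M$, identity (3) applies to $g_S$ whenever $|S|\le m$. Thus
$$\sum_kw_kf(C_k)-f(\theta)=\sum_{1\le|S|\le m}g_S(z^\star)+\sum_{|S|>m}\sum_kw_kg_S(k).$$
The first sum has modulus at most $(1+b^{-d^r}/(2N))^N-1\le b^{-d^r}$. The second is empty if $m\ge N$. Otherwise its modulus is at most
$$2\sum_{j>m}\binom Nj(Nb)^{-j}\le2b^{-m-1}\sum_{j\ge2}\frac1{j!}\le b^{-m}.\qquad\square$$

### A.4 Proof of Theorem 1

(a) Take $r=1$, and let $d$ be the largest integer with $2d\min\{d,N\}+1\le K$. With $K'=(K-1)/2$, this is $d=\lfloor\max\{\sqrt{K'},K'/N\}\rfloor=\Theta(\Gamma)$. Set
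$$m=\min\{d,N\},\qquad b=\big\lceil\max\{2^{(p+1)/d},\,8M/\gamma\}\big\rceil.$$
Proposition 1 gives error at most $2b^{-d}\le\Delta$ and the stated cost.

(b) Take $d=\lceil(p+1)^{1/(r+1)}\rceil$, $m=d^r$, and $b=\lceil\max\{2^d,8Mr/\gamma\}\rceil$. Then $M=d^{r+1}=O_r(p)$, and the error is at most $2\cdot2^{-d^{r+1}}\le\Delta$. Proposition 1 gives the number of compilations and their cost. □

## B Proofs for the Lower Bound

**Question (RQ2).** Why can $K$ circuits not deliver $K$ times as many digits?

**Answer.** If their feature vectors span many directions, large groups of them are easy to separate from the target. If they span few directions, they satisfy a small integer relation that a generic target violates.

### B.1 Proof of Lemma 3

Propagate $X$ backward through the circuit in the Pauli basis. Clifford gates permute the coefficients up to sign. A T gate acts by a matrix with entries in $\{0,\pm1,\pm1/\sqrt2\}$. The input $|+\rangle|0\cdots0\rangle$ has Pauli expectations in $\{0,1\}$. Hence $2^{t/2}x\in\mathbb Z[\sqrt2]$.

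Negating $\sqrt2$ turns the matrix of $T$ into that of $ZT$. So $x^\bullet$ is also the expectation of $X$ after a unitary circuit, and both numbers lie in $[-1,1]$. □

### B.2 Proof of Lemma 4

All feature vectors have Euclidean norm in $[1,\sqrt Q]$, and $B\ge2Q$. Put $\tau=B^{-4}$. Let $v_k'$ be the component of $v_k$ orthogonal to $v_0$. For $R\subseteq A$, let
$$V(R)=\Big\|\bigwedge_{k\in R}v_k'\Big\|,\qquad V(\emptyset)=1.$$
Among sets of size at most $h$, choose $R$ to maximize $V(R)\tau^{-|R|}$. In particular, $V(R)>0$.

*Case 1: $|R|=h$.* Maximality gives $V(R\setminus\{k\})\le V(R)/\tau$ for $k\in R$. Split each $v_k$ into $v_k'$ and a multiple of $v_0$. Terms containing $v_0$ twice vanish in the exterior product, so
$$\Big\|\bigwedge_{k\in R}v_k\Big\|\le V(R)+\sqrt Q\sum_{k\in R}V(R\setminus\{k\})\le V(R)\big(1+h\sqrt Q/\tau\big).$$
On the other hand,
$$\Big\|v_0\wedge\bigwedge_{k\in R}v_k\Big\|=\|v_0\|\,V(R)\ge V(R).$$
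The ratio of these volumes is the distance from $v_0$ to $\operatorname{span}\{v_k:k\in R\}$. This distance is therefore at least $(1+h\sqrt Q/\tau)^{-1}$.

Let $g$ be the component of $v_0$ orthogonal to that span, scaled to $\|g\|_1=1$. Then $\|g\|_2\ge Q^{-1/2}$, and
$$\langle g,v_0\rangle\ge(\sqrt Q+hQB^4)^{-1}\ge B^{-6}.$$
This is (a).

*Case 2: $|R|<h$.* Maximality gives $V(R\cup\{k\})\le\tau V(R)$ for $k\notin R$. Hence every $v_k$ is within $\tau$ of the space $W$ spanned by $v_0$ and $\{v_k:k\in R\}$, and $\dim W\le h$.

Project the $(B+1)^Q$ points of $\{0,\dots,B\}^Q$ onto $W$. In an orthonormal basis, the coordinates lie in $[-B\sqrt Q,B\sqrt Q]$. This region is covered by at most
$$(2B\sqrt Q/\tau+1)^h\le(3\sqrt Q\,B^5)^h\le B^{6h}<(B+1)^Q$$
cubes of side $\tau$. Two points fall in the same cube. Their difference is a nonzero $c\in\mathbb Z^Q$ with $\|c\|_\infty\le B$, whose projection onto $W$ has norm at most $\sqrt h\,\tau$.

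Fix $k\in A$ and let $y=\langle c,v_k\rangle$. Splitting along $W$ and $W^\perp$ gives
$$|y|\le\sqrt{hQ}\,\tau+B\sqrt Q\,\tau\le2\sqrt Q\,B^{-3}.$$
Each entry of $v_k$ is a product of at most $\ell$ numbers of the kind in Lemma 3. Hence $|y^\bullet|\le BQ$ and $2^{\ell t/2}y\in\mathbb Z[\sqrt2]$. The field norm of $2^{\ell t/2}y$ is an integer of modulus
$$2^{\ell t}|yy^\bullet|\le2^{\ell t}\cdot2Q^{3/2}B^{-2}<1.$$
So $y=0$, which is (b). □

### B.3 Proof of Lemma 5

The density of $\cos\theta$ is symmetric and convex on $(-1,1)$, so an interval of given length has the most mass at an endpoint. Thus, for real $y$ and $0<\varepsilon\le1$,
$$\Pr\big[|\cos\theta-y|\le\varepsilon\big]\le\tfrac2\pi\arcsin\sqrt\varepsilon\le\sqrt\varepsilon.$$
It follows that $\mathbb E|\cos\theta-y|^{-1/4}\le1+\int_1^\infty a^{-2}\,da=2$.

We claim that $\mathbb E|P|^{-1/4}\le2^\ell$ for every nonzero multilinear integer polynomial $P$ of degree at most $\ell$ in the variables $x_j=\cos\theta_j$. This is clear for constants. Otherwise write $P=x_jP_1+P_0$, where $P_0$ and $P_1$ do not involve $x_j$, and $P_1\ne0$ has degree at most $\ell-1$. Averaging over $\theta_j$ gives at most $2|P_1|^{-1/4}$, and induction proves the claim.

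Apply the claim to $P=\langle c,v(x)\rangle$. By Markov's inequality and $2^\ell\le B$,
$$\Pr\big[|P|<B^{-12Q}\big]\le B^{1-3Q}.$$
A union bound over at most $(2B+1)^Q\le B^{2Q}$ vectors $c$ finishes the proof. □

### B.4 Proof of Theorem 2

Fix $J=\lceil12K/Q\rceil$ disjoint blocks. Since $K\le Q^2$ and $h\ge Q/12$, we have $J\le12Q$ and $Jh\ge K$. The conclusion of Lemma 5 fails on some block with probability at most
$$12Q\,B^{1-Q}\le B^{-3}\le2^{-t}/100.$$
Fix $\theta$ for which it holds on all blocks. Let $\Phi(x)\in\mathbb R^D$, with $D=Q^J$, be the tensor product of the $J$ feature vectors. Its entries are multilinear monomials in $x$. Write $\Phi_0$ for its value at the ideal rotations.

*Step 1: distance from any $K$ compilations.* Let $\Phi_1,\dots,\Phi_K$ come from compilations of cost $t$. Process the blocks in order, applying Lemma 4 to the compilations not yet removed.

- In case (a), assign $g$ to the block and remove $h$ compilations that it annihilates.
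- In case (b), assign $c/\|c\|_1$ to the block and remove all remaining compilations.

Since $Jh\ge K$, none remain after at most $J$ blocks. To each unused block, assign the coordinate vector that selects the constant feature $1$.

Let $G$ be the tensor product of the assigned vectors. Then $\|G\|_2\le\|G\|_1=1$, and $G$ is orthogonal to every $\Phi_k$. Case (b) occurs at most once. By Lemma 5, it contributes a factor at least $B^{-12Q}/(BQ)$ to $|\langle G,\Phi_0\rangle|$. Therefore
$$\operatorname{dist}\big(\Phi_0,\operatorname{span}\{\Phi_1,\dots,\Phi_K\}\big)\ge B^{-6J-12Q-2}\ge B^{-85Q}.\tag{4}$$

*Step 2: networks.* Every $a\in\mathbb R^D$ with $\|a\|_1\le1$ defines a network. Prepare $|+\rangle^{\otimes N}$ and apply one slot to each qubit. Measure every qubit in the $X$ basis to obtain $y\in\{\pm1\}^N$, and output a random sign with mean $\langle a,\Phi(y)\rangle$.

The gadgets use separate ancillas, so the $y_j$ are independent. By multilinearity, compilation $k$ has mean output $\langle a,\Phi_k\rangle$, and $f(\theta)=\langle a,\Phi_0\rangle$.

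*Step 3: adaptive estimators.* Draw $a\sim\mathcal N(0,\beta^2I)$ with $\beta=1/(10D)$, and answer each query by $\langle a,\Phi_k\rangle$. If the answers are inconsistent with every network, let the estimator stop with an arbitrary output. Markov's inequality gives $\|a\|_1\le1$ with probability at least $0.9$. So the estimator is within $\Delta$ of $\langle a,\Phi_0\rangle$ with probability at least $0.6$.

Now condition on the estimator's random seed and on all answers. Each query is determined by the preceding answers. By induction on the queries, the component of $a$ orthogonal to the queried vectors remains an isotropic Gaussian with variance $\beta^2$. By (4), the conditional law of $\langle a,\Phi_0\rangle$ is Gaussian with standard deviation at least $\beta B^{-85Q}$. Any output therefore succeeds with probability at most $\Delta B^{85Q}/\beta$. Since $D\le B^{12Q}$,
$$\Delta\ge0.6\,\beta B^{-85Q}\ge0.06\,B^{-97Q}\ge B^{-100Q}.$$
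Taking logarithms proves the theorem. □

### B.5 Proof of Corollary 1

Part (a) follows from Theorem 1(a).

The exceptional probabilities in Theorem 2 are summable over $t$. By the Borel–Cantelli lemma, for almost every $\theta$ its inequality holds for all $t\ge t_0(\theta)$. Applying it with $t=\max\{t^\star,t_0\}$ gives
$$\liminf_{\Delta\to0}\frac{t^\star}p\ge\frac1{100\,Q\ell}.$$
It remains to choose $n$ and $\ell$.

(b) Fix $\ell\ge3$ with $(2-\delta)(1+1/\ell)<2$, and put $n=\lceil K^{1/(2\ell)}\rceil$. Then $\max\{6,\sqrt K\}\le Q\le3^\ell\sqrt K$. For $K\le N^{2-\delta}$ and sufficiently large $N$,
$$\ell n\lceil12K/Q\rceil\le26\,\ell\,K^{(1+1/\ell)/2}\le N.$$

(c) Put $\ell_0=\lceil\log_2K\rceil+5\le N/2$. Take $n=1$, and let $Q=2^\ell$ be the least power of two that is at least $\max\{6,\sqrt K,24\ell_0K/N\}$. This maximum is at most $12K$, so $Q<24K$ and $\ell\le\ell_0$. Thus
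$$\ell\lceil12K/Q\rceil\le12\ell_0K/Q+\ell_0\le N,$$
and $Q\ell=O(\Gamma\log^2K)$. □

## C Proofs for Resources and Training

**Question (RQ3 and RQ4).** Where do the negative weights help, and what do they cost?

**Answer.** They allow extrapolation beyond the convex hull of the compiled channels. Their total mass can tend to zero, and so can the added variance.

### C.1 Proof of Proposition 2

Feed $|+\rangle$ into slot 1 and measure $\cos\theta_1\,X+\sin\theta_1\,Y$. The ideal mean is $1$, so some gadget in the mixture has mean at least $1-\Delta$. Its output Bloch vector is within $\sqrt{2\Delta}$ of the ideal one. In particular, $|x-\cos\theta_1|\le\sqrt{2\Delta}$.

By Lemma 3, $x$ takes $O(2^t)$ values at cost $t$. The Borel–Cantelli lemma shows that almost every point of $[-1,1]$ is at distance at least $2^{-t}/t^2$ from all these values, for all large $t$. Hence $t\ge(1/2-o(1))p$ for almost every $\theta_1$. □

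### C.2 Proof of Proposition 3

Rounding each target gives $(1,1)$. For the recursion, round the target $U_j$ to an allowed unitary $W_j$. Up to phase, $U_j=W_je^{-i\epsilon H_j}$ with $H_j$ Hermitian and $\|H_j\|\le2$. Let $g(y)$ be the mean output with $W_je^{-iyH_j}$ in slot $j$. Each commutator with $H_j$ has diamond norm at most $4$, so $|g^{(k)}(y)|\le(4N)^k$.

Put $\mu=\epsilon^{\omega/(m+1)}$, so that $\epsilon/\mu\to0$. Interpolate $g$ at $0,\mu,\dots,m\mu$ and evaluate at $\epsilon$. The interpolation remainder is $O(\epsilon\mu^m)$. The weight at $0$ is $1+O(\epsilon/\mu)$, and the other weights are $O(\epsilon/\mu)$.

The value $g(0)$ is given exactly by one compilation. Replace each of the other $m$ values by a $K$-rule with error $O(\epsilon^\omega)$. The resulting rule has $mK+1$ compilations, weight norm $1+o(1)$, and error
$$O\big(\epsilon\mu^m+\epsilon^{1+\omega}/\mu\big)=O\big(\epsilon^{1+m\omega/(m+1)}\big).$$

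Starting from $(1,1)$, the successive choices $m=1,2$ give $(5,2)$, and $m=1,1,2$ give $(7,13/6)$. The choices $m=1,2,\dots,j$ give order $1+j/2$, with $K_j=jK_{j-1}+1=j!\sum_{i=0}^j1/i!\le e\,j!$ compilations. □

### C.3 Proof of Corollary 2

For each query, use Theorem 1(a) with error $\Delta^2$ and $\gamma=1/p$. As $\Delta\to0$, the cost is $O(p/\Gamma)$. Execute all shots independently, as in Section 3. The mean of each reweighted shot is within $\Delta^2$ of its ideal value. Its second moment is $\|w\|_1^2\in[1,1+3/p]$, compared with the ideal value $1$.

Given the mini-batch, the parameter-shift estimator is a sum of products of a base residual and a difference of shifted outputs. It is affine in each shot. Its mean is therefore a fixed polynomial in the first moments of the shots, and its second moment is a fixed polynomial in their first two moments.

Uniformly in the parameters, the bias is thus $O(\Delta^2)$ and the variance is at most $\sigma^2+O(1/p)$. For small $\Delta$, the cited convergence bound applies with $\lambda=O(1/p)$. □

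### C.4 Proof of Corollary 3

Let an arbitrary network on the $N$ encoding slots have ideal mean $F\in[-1,1]$. Add a qubit in the state $R_Z(\vartheta)|+\rangle$, where $\vartheta$ is trainable. With probability $1/4$, output its $X$ measurement. With probability $1/4$, output its $Y$ measurement times the output of the encoding network. Otherwise output a fair sign. With label $1$, the prediction and loss are
$$\varphi(\vartheta)=\tfrac14(\cos\vartheta+F\sin\vartheta),\qquad L=(\varphi-1)^2.$$
Since $|\varphi|\le1/2$, we have $|\varphi'|\le|L'|\le3|\varphi'|$.

*Lower bounds.* Suppose $|L'(\vartheta)|\le\Delta\le1/16$. Then $|\sin\vartheta-F\cos\vartheta|\le4\Delta$. This forces $|\cos\vartheta|\ge1/2$, and hence $|\tan\vartheta-F|\le8\Delta$. Each compiled value of $\varphi$ can be computed from one compiled value of the encoding network. A learner with $K$ compilations therefore gives a $K$-estimator of accuracy $8\Delta$ and the same cost. Corollary 1(b) and (c) apply.

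*Upper bound.* Set the trainable slot to the Clifford angle $\pi/2$, where $\varphi=F/4$. A $K$-rule on the encoding slots gives an estimate $\widehat F$ within $\Delta$ of $F$, at cost $O(p/\Gamma)$ as $\Delta\to0$. At $\vartheta=\arctan\widehat F$, we have $|\varphi'|\le\Delta/4$, and so $|L'|\le\Delta$. □
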